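\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\dd}{\bm{d}}
\newcommand{\vv}{\bm{v}}
\newcommand{\om}{\bm{\omega}}
\DeclareMathOperator{\Hess}{Hess}

\title{A Short Convergence Proof for the Smoothing Algorithm\\
for $\ell^1$ Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the bounds of Emirahmetoglu, Hajewski, Oliveira and Stewart on the number of guarded Newton steps needed for each value of the smoothing parameter $\alpha$ in their Support Vector Machine (SVM) algorithm. For $N$ data points and $1\gg\alpha\gg1/N$, one full Newton step is shown to suffice, with a failure probability that is exponentially small in $N\alpha$. The conditions on the density and on the starting point are weaker than those used in the original argument. The proof needs no variance computations, no sharp Lipschitz constants for Hessian matrices, and no theory of quadratic convergence. It shows instead that the Hessian matrix is nearly constant on nested balls about the smoothed minimizers.
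\end{abstract}

\noindent\textbf{AMS classification.} Primary: 65K05, Secondary: 49M15

\section{Introduction}

Every Newton step in training a classifier costs a pass over the data, so on a large dataset the method is attractive only if it takes few steps. Emirahmetoglu, Hajewski, Oliveira and Stewart \cite{EHOS}, extending \cite{HOS}, apply Newton's method to the $\ell^1$\,SVM objective
\[
\frac{\lambda}{2}\|\w\|^2+\frac1N\sum_{i=1}^N\max(0,\,1-y_i\bm{x}_i^T\w)+\mu\|\w\|_1,
\qquad \w\in\R^m .
\]
They smooth the hinge over a width $\alpha$, and reduce $\alpha$ by a fixed factor whenever the predicted reduction falls below $\eta\alpha$. Their main result is that $\mathcal{O}(1+\log(1+\log_+(1/\alpha)))$ steps suffice for each $\alpha$ outside the bands $\alpha=\Theta(1)$ and $\alpha=\Theta(1/N)$, and that one step suffices if also $\eta\alpha\gg1/N$. Here $\log_+=\max(0,\log)$. That result sets aside the $\ell^1$ term and its active set, and we do the same.

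Most of the work in \cite{EHOS} concerns the range $1\gg\alpha\gg1/N$. Six lemmas on expectations, variances and Lipschitz constants are fed into the two-phase bound for Newton's method in \cite[\S9.5]{BV}. The proof given here rests on three observations.
\begin{itemize}
\item The tolerance falls only by a fixed factor, so a step need only shrink the gradient by a fixed factor. For this it is enough that the Hessian stay close to one fixed matrix.
\item The expected Hessian is close to a fixed matrix by dominated convergence. No rate is needed.
\item Replacing one data point moves the smoothed minimizer by $\mathcal{O}(1/N)$, which is much less than $\alpha$. One concentration lemma therefore controls the sample Hessian around this minimizer. This also accounts for the dependence of the iterates on the data, whereas the variances in \cite{EHOS} are computed at points fixed in advance.
\end{itemize}

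The division into three phases, the $\mathcal{O}(\alpha)$ estimate for the change in the gradient, and the rescaling in the last phase come from \cite{EHOS}. Analyses of Newton's method through the stability of the Hessian appear in \cite{Bach,KSJ}, and in \cite{MBR} for a decreasing regularization parameter. The limiting Hessian of the SVM is studied in \cite{Koo}, and Newton-type iterations with smoothing widths down to order $N^{-1/2}$ in \cite{Wang}. Our concentration lemma combines the replace-one argument of Bousquet and Elisseeff \cite{BE} with the tail iteration of Arratia and Baxendale \cite[Lemma~2.1]{AB}, who build on \cite{GG}. No result of these papers is assumed below.

Section~\ref{sec:alg} describes the algorithm and proves three elementary facts about convex functions. Section~\ref{sec:rate} proves the step bounds and compares them with those of \cite{EHOS}. Section~\ref{sec:end} contains closing remarks.

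\section{The algorithm}\label{sec:alg}

\subsection{Smoothed hinge loss and Hessian matrices}

Norms are 2-norms, and $B(\vv,r)$ is a closed ball. Put $\z_i=y_i\bm{x}_i$. A dataset is a list $\D=(\z_1,\dots,\z_N)$ of points of $B(\bm0,R)$. For $\lambda\ge0$ the smoothed objective, written $\widehat f_\alpha$ in \cite{EHOS}, is
\[
f_\alpha(\w)=\frac\lambda2\|\w\|^2+\frac1N\sum_{i=1}^N\alpha\,\psi(u_i/\alpha),
\qquad u_i=1-\z_i^T\w,\qquad \psi(t)=\tfrac12\bigl(t+\sqrt{1+t^2}\bigr),
\]
and $f_0$ is its limit as $\alpha\downarrow0$. The gradient and Hessian matrix are
\[
\g_\alpha(\w)=\lambda\w-\frac1N\sum_i\psi'(u_i/\alpha)\z_i,\qquad
H_\alpha(\w)=\lambda I+\frac1{N\alpha}\sum_i\psi''(u_i/\alpha)\z_i\z_i^T,
\]
where $0<\psi'<1$ and $\psi''(t)=\frac12(1+t^2)^{-3/2}$. The function $f_\alpha$ is either strictly convex or constant along some direction. So if its set of minimizers is nonempty and bounded, that set is a single point, which we call $\vv_\alpha$.

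\subsection{Smoothing algorithm}

Fix $0<\beta,\eta<1$ and $0<c_1<\frac12$. The parameter $\alpha$ runs through the \emph{schedule} $\alpha_0,\beta\alpha_0,\beta^2\alpha_0,\dots$. Suppose $f$ has gradient $\g$ and Hessian $H\succ0$ at $\w$. Let $\dd=-H^{-1}\g$, and let $\nu=|\dd^T\g|$ be the predicted reduction. A \emph{guarded Newton step} moves to $\w+s\dd$, where $s$ is the first of $1,\frac12,\frac14,\dots$ with
\[
f(\w+s\dd)\le f(\w)-c_1s\nu .
\]
This is the line search of \cite{EHOS} for $\mu=0$, without the safeguard against tiny $s$. The restriction $c_1<\frac12$ is also part of the bound from \cite{BV} that is used there.

We say that $\w$ \emph{passes the test for $\alpha$} if $H_\alpha(\w)\succ0$ and $\nu<\eta\alpha$ for $f=f_\alpha$. The algorithm then replaces $\alpha$ by $\beta\alpha$ and continues from $\w$. Since $\nu\ge\|\g\|^2/\|H\|$, such a point satisfies
\begin{equation}\label{eq:test}
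\|\g_\alpha(\w)\|^2\le\eta\alpha\|H_\alpha(\w)\|\le\eta(\lambda\alpha+R^2).
\end{equation}

\subsection{The line search and the location of minimizers}

The following facts are standard.

\begin{lemma}\label{lem:newton}
Let $f$ be convex and $C^2$ on $\R^m$, and let $0<a\le b$.
\begin{itemize}
\item[(a)] Suppose $\Hess f(\w)\succeq aI$, and $\|\Hess f-\Hess f(\w)\|\le\kappa a$ on the segment from $\w$ to $\w+\dd$, where $\kappa\le1-2c_1$. Then $s=1$ is accepted, and $\|\nabla f(\w+\dd)\|\le\kappa\|\nabla f(\w)\|$.
\item[(b)] Suppose the set $\{f\le f(\w)\}$ is bounded, and $aI\preceq\Hess f\preceq bI$ on it. Put $\Delta=f(\w)-\min f$. For $\tau>0$, a point with $\nu<\tau$ is reached from $\w$ in $\mathcal{O}(1+\log_+(\Delta/\tau))$ steps. The constant depends only on $b/a$ and $c_1$.
\item[(c)] Let $\widetilde f$ be convex and $C^1$. Suppose that on $B(\vv,r)$ we have $\Hess f\succeq aI$ and $\|\nabla f(\vv)\|+\|\nabla\widetilde f-\nabla f\|\le\sigma<ar$. Then $\widetilde f$ has a minimizer, and all its minimizers lie in $B(\vv,\sigma/a)$.
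\end{itemize}
\end{lemma}

\begin{proof}
In (a) and (b) we have $\nu=\dd^TH\dd\ge a\|\dd\|^2$ and $a\|\dd\|\le\|\g\|$.

(a) Taylor's theorem gives $\|\nabla f(\w+\dd)\|\le\kappa a\|\dd\|\le\kappa\|\g\|$ and $f(\w+\dd)-f(\w)\le-\frac12\nu+\frac12\kappa a\|\dd\|^2\le-c_1\nu$.

(b) Until the ray $\w+s\dd$ leaves the sublevel set, $f(\w+s\dd)\le f(\w)-s\nu\,(1-sb/(2a))$. So it does not leave before $s=2a/b$, and every $s\le a/b$ is accepted. Each step thus lowers $f$ by at least $c_1a\nu/(2b)$. In particular, $\nu$ is at most a constant times the gap $f-\min f$. Also $\nu\ge\|\g\|^2/b\ge(2a/b)(f-\min f)$, so the gap decreases geometrically.

(c) At distance $t\in(\sigma/a,r]$ from $\vv$, the outward radial derivative of $\widetilde f$ is at least $at-\sigma>0$. By convexity it stays positive farther out.
\end{proof}

\section{Convergence rate}\label{sec:rate}

Following \cite{EHOS}, we treat in turn the \emph{opening} $\alpha\gg1$, the \emph{midgame} $1\gg\alpha\gg1/N$, and the \emph{endgame} $\alpha\ll1/N$. Only the midgame involves probability.

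\subsection{Assumptions}

In the midgame the $\z_i$ are independent copies of a random vector $\bm Z$, whose density $q$ is continuous and vanishes outside $B(\bm0,R)$. We let $\w^*$ be a minimizer of $\E f_0$, and assume that either $\lambda>0$ or $q$ is positive somewhere on the hyperplane $\z^T\w^*=1$. These are the assumptions of \cite[\S3.1]{EHOS} on the joint density $p(\bm x,y)$, with $q(\z)=p(\z,1)+p(-\z,-1)$, except that we do not require a Lipschitz density.

\subsection{Opening}

\begin{theorem}\label{thm:open}
Let $\lambda>0$. There is an $M$ such that if $\alpha\ge M(1+\|\w\|)$, the guarded Newton step for $f_\alpha$ from $\w$ has $s=1$, and its endpoint passes the test and lies within distance $1$ of $\vv_\alpha$. For each $\alpha_1>0$, the number of steps that follow a reduction from any $\alpha\ge\alpha_1$ is bounded. Neither $M$ nor this bound depends on $\alpha$, $N$ or $\D$.
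\end{theorem}

\begin{proof}
Everywhere $\lambda I\preceq H_\alpha\preceq(\lambda+R^2/(2\alpha))I$. For large $M$, Lemma~\ref{lem:newton}(a) applies with $a=\lambda$ and $\kappa=R^2/(2\lambda\alpha)$. The new gradient $\g^+$ satisfies $\|\g^+\|\le\kappa(\lambda\|\w\|+R)=\mathcal{O}(1/M)$. The new predicted reduction is at most $\|\g^+\|^2/\lambda$, and the distance to $\vv_\alpha$ is at most $\|\g^+\|/\lambda$. This proves the first claim.

Now let $\w$ pass the test for $\alpha\ge\alpha_1$, and put $b=\lambda+R^2/(2\beta\alpha_1)$. Strong convexity and \eqref{eq:test} give $f_\alpha(\w)-\min f_\alpha\le b\alpha/(2\lambda)$. Since $0\le f_\alpha-f_{\beta\alpha}\le\alpha/2$, Lemma~\ref{lem:newton}(b) applies to $f_{\beta\alpha}$ with $\Delta\le b\alpha/\lambda$ and $\tau=\eta\beta\alpha$.
\end{proof}

\subsection{Midgame}

Section~\ref{sec:avg} reduces the problem to finitely many sample means, and Section~\ref{sec:conc} gives the concentration lemma. Sections~\ref{sec:start} and~\ref{sec:change} control these means by induction along the schedule. Section~\ref{sec:step} then takes the Newton step. Constants may depend on $q,m,R,\lambda,\beta,c_1$ and $\alpha_0$, but not on $N$, $\alpha$ or $\eta$.

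\subsubsection{Expected values and regular points}\label{sec:avg}

For $0<\alpha\le1$, consider the functions
\[
k_{\alpha,\w}(\z)=1+\frac1\alpha K\Bigl(\frac{1-\z^T\w}{\alpha}\Bigr)P(\z),\qquad\|\z\|\le R,
\]
where $(K,P)$ runs through the following finite list:
\begin{itemize}
\item[(H)] $K=\psi''$ and $P(\z)=(\z^T\bm e)^2$, where $\bm e$ is a sum of two standard basis vectors, possibly equal;
\item[(G)] $K(t)=1/(1+t^2)$ and $P=1$.
\end{itemize}
In each case $|K'|\le2K$. So, with $C_0=2+2R^2$,
\begin{equation}\label{eq:k}
1\le k_{\alpha,\w}\le C_0/\alpha,\qquad
k_{\alpha,\w'}\le e^{2R\|\w'-\w\|/\alpha}\,k_{\alpha,\w}.
\end{equation}

\begin{lemma}\label{lem:mean}
As $(\alpha,\w)\to(0,\w^*)$, each $\E k_{\alpha,\w}(\bm Z)$ tends to a finite limit $\bar k$. In case (H), $\bar k=1+\bm e^TQ\bm e$, where $Q$ is a symmetric matrix with $H_*:=\lambda I+Q\succ0$.
\end{lemma}

\begin{proof}
If $\w^*=\bm0$, then $\lambda>0$, and $k_{\alpha,\w}=1+\mathcal{O}(\alpha)$ for $\|\w\|\le1/(2R)$. In this case take $Q=0$. Otherwise, slicing along $\w$ gives
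\[
\E k_{\alpha,\w}(\bm Z)=1+\int_{\R}K(t)\Bigl[\frac1{\|\w\|}\int_{\z^T\w=1-\alpha t}Pq\,dS\Bigr]dt .
\]
For $\w$ near $\w^*$ the bracket is a bounded continuous function of $(\w,\alpha t)$, so dominated convergence applies. As $\int\psi''=1$, we get $Q=\|\w^*\|^{-1}\int_{\z^T\w^*=1}\z\z^Tq\,dS\succeq0$. If $\lambda=0$, then $q>0$ on a nonempty relatively open subset of a hyperplane that misses the origin. Such a set spans $\R^m$, so $Q\succ0$.
\end{proof}

Choose $a,b>0$ with $2aI\preceq H_*\preceq(b-a)I$. Put $L=R\bar k\log(1/\beta)$, using the limit $\bar k$ of case (G). Fix $\kappa>0$ with
\begin{equation}\label{eq:kappa}
\kappa\le1-2c_1,\qquad \kappa(1+L)\le\beta,\qquad \kappa(\sqrt b+L)<\sqrt{a\beta}.
\end{equation}
Call $\w$ \emph{$\alpha$-regular} if $|N^{-1}\sum_ik_{\alpha,\w}(\z_i)-\bar k|\le10\epsilon\bar k$ for every function on the list. We fix $0<\epsilon\le1/10$ so small that every $\alpha$-regular point satisfies
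\begin{equation}\label{eq:H}
\|H_\alpha(\w)-H_*\|\le\kappa a/2,\qquad\text{and hence}\qquad aI\preceq H_\alpha(\w)\preceq bI.
\end{equation}
This is possible because the entries of a symmetric matrix $A$ are linear combinations of the numbers $\bm e^TA\bm e$. Next, $s\psi''(s)\le1/(2(1+s^2))$ gives
\[
|\psi'(t/\beta)-\psi'(t)|=\int_{|t|}^{|t|/\beta}\psi''(s)\,ds\le\frac{\log(1/\beta)}{2(1+t^2)} .
\]
At an $\alpha$-regular point the sample mean in case (G) is at most $2\bar k$, so
\begin{equation}\label{eq:g}
\|\g_{\beta\alpha}(\w)-\g_\alpha(\w)\|\le L\alpha .
\end{equation}

By Lemma~\ref{lem:mean}, fix $0<\rho\le\frac14$ so that each $\E k_{\alpha,\w}(\bm Z)$ is within a factor $e^\epsilon$ of $\bar k$ for $\alpha\le\rho$ and $\w\in B(\w^*,\rho)$. Put $\delta=\epsilon/(4R)$. For such $\alpha$ and $\w$, we have the following rule:
\begin{quote}
(N)\quad If every sample mean of $k_{\alpha,\w}$ is within relative error $6\epsilon$ of $\E k_{\alpha,\w}(\bm Z)$, then all points of $B(\w,\delta\alpha)$ are $\alpha$-regular.
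\end{quote}
This follows from \eqref{eq:k}, since $(1+6\epsilon)e^{3\epsilon/2}\le1+10\epsilon$ and $(1-6\epsilon)e^{-3\epsilon/2}\ge1-10\epsilon$.

\subsubsection{Sample means of functions that depend on the data}\label{sec:conc}

For each dataset $\D$ let $h_\D\ge0$ be a function on $B(\bm0,R)$, jointly measurable in $\D$ and $\z$, with $\int h_\D\,q\,d\z=1$. Put $S(\D)=N^{-1}\sum_ih_\D(\z_i)$.

\begin{lemma}\label{lem:conc}
Let $n\ge0$ be an integer and $\mathcal E$ a Borel set of datasets. Suppose that
\[
n\,h_\D\le\epsilon N\qquad\text{and}\qquad e^{-\epsilon}h_\D\le h_{\D'}\le e^{\epsilon}h_\D
\]
whenever $\D\in\mathcal E$ and $\D'$ differs from $\D$ in at most $n$ entries. Then
\[
\Pr\bigl[\D\in\mathcal E,\ |S(\D)-1|>6\epsilon\bigr]\le2e^{-\epsilon n}.
\]
\end{lemma}

\begin{proof}
Let $E_0\subseteq\mathcal E$ be compact. Let $E_j$ be the compact set of datasets that differ from some member of $E_0$ in at most $j$ entries. Form $\D'$ from the random dataset $\D$ by replacing a uniformly chosen entry $\z_J$ with a fresh sample. Then $\D'$ has the law of $\D$ and is independent of $\z_J$, so
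\[
\E[1_{E_j}(\D)\,h_\D(\z_J)]=\E[S1_{E_j}],\qquad
\E[1_{E_j}(\D')\,h_{\D'}(\z_J)]=\Pr[E_j].
\]
Let $j<n$. If one of $\D,\D'$ lies in $E_j$, then the other lies in $E_{j+1}$. Both are then within $n$ entries of the same member of $E_0$, so $h_\D$ and $h_{\D'}$ agree within a factor $e^{2\epsilon}$. Hence
\[
\E[S1_{E_j}]\le e^{2\epsilon}\Pr[E_{j+1}],\qquad
\Pr[E_j]\le e^{2\epsilon}\,\E[S1_{E_{j+1}}].
\]
For $\D\in E_0$, changing $n$ entries changes the sample mean of the fixed function $h_\D$ by at most $\epsilon$. So if $S>1+6\epsilon$ on $E_0$, then $S\ge e^{-\epsilon}(1+5\epsilon)\ge e^{3\epsilon}$ on $E_n$, using $\epsilon\le1/10$. If instead $S<1-6\epsilon$ on $E_0$, then $S\le e^{\epsilon}(1-5\epsilon)\le e^{-3\epsilon}$ on $E_n$. In either case $\Pr[E_j]\le e^{-\epsilon}\Pr[E_{j+1}]$ for all $j<n$, and therefore $\Pr[E_0]\le e^{-\epsilon n}$. Approximating each of the two tail events from inside by compact sets completes the proof.
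\end{proof}

\subsubsection{Entering the midgame}\label{sec:start}

With $c>0$ still to be chosen, define
\[
\sigma_\alpha=\min\bigl(a\rho/8,\ \alpha e^{cN\alpha}\bigr),\qquad
r_\alpha=\frac1a\Bigl(2\sigma_\alpha+\frac{L\alpha}{1-\beta}\Bigr),\qquad
B_\alpha=B(\vv_\alpha,r_\alpha).
\]
Let $\mathcal G_\alpha$ be the event that $\vv_\alpha$ exists, $B_\alpha\subseteq B(\w^*,\rho)$, and all points of $B_\alpha$ are $\alpha$-regular. It is a Borel set, since $\vv_\alpha$ is continuous in $\D$ on the open set where it exists.

The induction starts at a value $\bar\alpha$ that does not depend on $N$. There we use Hoeffding's inequality \cite{Hoe}: the mean of $N$ independent variables in an interval of length $\ell$ misses its expectation by more than $t$ with probability at most $2e^{-2Nt^2/\ell^2}$.

\begin{lemma}\label{lem:start}
For each sufficiently small $\bar\alpha>0$ there are $C',c'>0$, not depending on $c$, such that with probability at least $1-C'e^{-c'N}$:
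\begin{itemize}
\item[(a)] $\mathcal G_{\bar\alpha}$ holds;
\item[(b)] every $\w$ that passes the test for some $\alpha\le\bar\alpha$ has $\|\g_\alpha(\w)\|\le a\rho/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Each assertion about the sample below follows from Hoeffding's inequality for finitely many fixed bounded functions, and so holds with the stated probability.

(a) By (N) on a finite $\delta\bar\alpha$-net, all points of $B(\w^*,\rho)$ are $\bar\alpha$-regular. Hyperplanes have probability zero, so dominated convergence gives $\E\g_\alpha(\w^*)\to\nabla\E f_0(\w^*)=\bm0$ as $\alpha\downarrow0$. Thus $\|\g_{\bar\alpha}(\w^*)\|\le a\rho/2$ for small $\bar\alpha$. Lemma~\ref{lem:newton}(c) with $\widetilde f=f=f_{\bar\alpha}$ puts $\vv_{\bar\alpha}$ in $B(\w^*,\rho/2)$. Finally, $r_{\bar\alpha}\le\rho/2$ for small $\bar\alpha$.

(b) Let $\pi(\w)$ be the fraction of data points with $|u_i|\le\sqrt{\bar\alpha}$. The other points have $\psi''(u_i/\alpha)\le\bar\alpha^{3/2}$, so \eqref{eq:test} gives
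\[
\|\g_\alpha(\w)\|^2\le\lambda\bar\alpha+R^2\bigl(\bar\alpha^{3/2}+\pi(\w)\bigr).
\]
Take $\bar\alpha\le\frac14$. If $\pi(\w)>0$ then $\|\w\|\ge1/(2R)$, so the points counted lie in a slab of width $4R\sqrt{\bar\alpha}$. By compactness there is a finite family of slabs of width $5R\sqrt{\bar\alpha}$ such that, within $B(\bm0,R)$, every slab of the smaller width lies in one of them. Each has probability $\mathcal{O}(\sqrt{\bar\alpha})$, since $q$ is bounded with bounded support. Hence $\sup_{\w}\pi(\w)=\mathcal{O}(\sqrt{\bar\alpha})$, which gives (b) for small $\bar\alpha$.
\end{proof}

\subsubsection{Effects of reducing $\alpha$}\label{sec:change}

\begin{lemma}\label{lem:induct}
Let $c>0$ be sufficiently small, and let $\alpha\le\rho$. Outside an event of probability $\mathcal{O}(e^{-cN\alpha})$, if $\mathcal G_\alpha$ holds, then all points of $B_\alpha$ are also $\beta\alpha$-regular and $\mathcal G_{\beta\alpha}$ holds.
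\end{lemma}

\begin{proof}
Put $\gamma=\min\{L/(2R),\ a\delta\beta/(2R),\ \epsilon\beta/C_0\}$ and $n=\lfloor\gamma N\alpha\rfloor$. Let $\D\in\mathcal G_\alpha$. Changing at most $n$ entries of $\D$ changes $\g_\alpha$ everywhere by at most $2R\gamma\alpha\le L\alpha<ar_\alpha$. By \eqref{eq:H} and Lemma~\ref{lem:newton}(c), $\vv_\alpha$ still exists and moves by at most $2R\gamma\alpha/a\le\delta\beta\alpha$.

Fix a vector $\bm\xi$ and a function on the list. Let $h_\D$ be $k_{\beta\alpha,\,\vv_\alpha+\bm\xi}$ divided by its integral against $q$, and let $h_\D=1$ if $\vv_\alpha$ does not exist. By \eqref{eq:k}, $h_\D\le C_0/(\beta\alpha)$, and the change of entries alters the numerator and the denominator by a factor of at most $e^{\epsilon/2}$ each. So Lemma~\ref{lem:conc} applies with $\mathcal E=\mathcal G_\alpha$.

Let $\bm\xi$ run through a $\delta\beta\alpha$-net of $B(\bm0,r_\alpha)$ with $\mathcal{O}((1+r_\alpha/\alpha)^m)=\mathcal{O}(e^{mcN\alpha})$ points. By (N), the probability that $\mathcal G_\alpha$ holds and some point of $B_\alpha$ is not $\beta\alpha$-regular is $\mathcal{O}(e^{(mc-\epsilon\gamma)N\alpha})$. This is $\mathcal{O}(e^{-cN\alpha})$ if $c\le\epsilon\gamma/(m+1)$.

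Finally, \eqref{eq:g} and Lemma~\ref{lem:newton}(c) with $\widetilde f=f_{\beta\alpha}$ show that $\vv_{\beta\alpha}$ exists, and that
\[
\|\vv_{\beta\alpha}-\vv_\alpha\|\le L\alpha/a\le r_\alpha-r_{\beta\alpha}.
\]
Thus $B_{\beta\alpha}\subseteq B_\alpha$, and $\mathcal G_{\beta\alpha}$ holds.
\end{proof}

\subsubsection{One Newton step in the midgame}\label{sec:step}

\begin{theorem}\label{thm:mid}
There are $\bar\alpha,c,C>0$ such that, for $0<\alpha_{\min}\le\bar\alpha$, the following holds with probability at least $1-Ce^{-cN\alpha_{\min}}$. Let $\alpha$ be any value in the schedule with $\alpha_{\min}\le\alpha\le\min(\bar\alpha,\eta)$. Let $\w$ be any point that passes the test for $\alpha$ and satisfies
\begin{equation}\label{eq:warm}
\|\g_\alpha(\w)\|\le\alpha\,e^{cN\alpha}.
\end{equation}
Then the guarded Newton step for $f_{\beta\alpha}$ from $\w$ has $s=1$, its endpoint $\w^+$ passes the test for $\beta\alpha$, and
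\begin{equation}\label{eq:keep}
\frac{\|\g_{\beta\alpha}(\w^+)\|}{\beta\alpha}\le\max\Bigl(1,\frac{\|\g_\alpha(\w)\|}{\alpha}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take $\bar\alpha\le\rho$ in the schedule as in Lemma~\ref{lem:start}, and then $c\le c'$ as in Lemma~\ref{lem:induct}. By taking $C\ge e$ we may assume $cN\alpha_{\min}\ge1$. Apply Lemma~\ref{lem:start}, and then Lemma~\ref{lem:induct} to each value of the schedule in $[\alpha_{\min},\bar\alpha]$. The exceptional probabilities add up to
\[
C'e^{-c'N}+\mathcal{O}\Bigl(\sum_{j\ge0}e^{-cN\alpha_{\min}/\beta^{j}}\Bigr)=\mathcal{O}(e^{-cN\alpha_{\min}}).
\]
Outside these events, each $B_\alpha$ consists of points that are both $\alpha$-regular and $\beta\alpha$-regular.

Lemma~\ref{lem:start}(b) and \eqref{eq:warm} give $\|\g_\alpha(\w)\|\le\sigma_\alpha$. Since $\w$ minimizes $\bm x\mapsto f_\alpha(\bm x)-\g_\alpha(\w)^T\bm x$, Lemma~\ref{lem:newton}(c) gives $\|\w-\vv_\alpha\|\le\sigma_\alpha/a$. By \eqref{eq:H} and \eqref{eq:g}, the Newton direction for $f_{\beta\alpha}$ has $\|\dd\|\le(\sigma_\alpha+L\alpha)/a$. So the whole step lies in $B_\alpha$, where $H_{\beta\alpha}$ varies by at most $\kappa a$. By Lemma~\ref{lem:newton}(a), $s=1$ is accepted and
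\[
\|\g_{\beta\alpha}(\w^+)\|\le\kappa\bigl(\|\g_\alpha(\w)\|+L\alpha\bigr).
\]
With \eqref{eq:kappa} this gives \eqref{eq:keep}. Also $\|\g_\alpha(\w)\|\le\sqrt{b\eta\alpha}$ by \eqref{eq:test} and \eqref{eq:H}, while $\alpha\le\sqrt{\eta\alpha}$. So the predicted reduction at $\w^+$ is at most $\kappa^2(\sqrt b+L)^2\eta\alpha/a<\eta\beta\alpha$.
\end{proof}

Condition \eqref{eq:warm} holds in each of the following situations.
\begin{enumerate}
\item \emph{The starting point has gradient $\mathcal{O}(\alpha)$, and $N\alpha\gg1$.} This is the hypothesis of \cite[Lemma~3.6]{EHOS}, through which the midgame bound is derived there.
\item \emph{One step is taken after each reduction, and $N\alpha\gg1+\log(1/\eta)$.} At the first value of the schedule not exceeding $\min(\bar\alpha,\eta)$, \eqref{eq:test} gives $\|\g_\alpha(\w)\|/\alpha=\mathcal{O}(1/\eta)$. By \eqref{eq:keep} and induction, the same bound holds at the later values. In this case nothing has to be assumed about the iterates.
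\item \emph{The starting point is any point that passes the test, and $N\alpha\gg\log N$.} The left side of \eqref{eq:warm} is bounded by \eqref{eq:test}, and the right side tends to infinity.
\end{enumerate}

\subsection{Endgame}

Now fix the dataset. Let $\widehat\w$ minimize $f_0$, and put $\widehat u_j=1-\z_j^T\widehat\w$ and $\I=\{i\mid\widehat u_i=0\}$. As in \cite[Lemma~3.8]{EHOS}, assume that the $\z_i$ with $i\in\I$ form a basis of $\R^m$, and that the multipliers in the optimality condition
\begin{equation}\label{eq:kkt}
N\lambda\widehat\w=\sum_{i\in\I}\theta_i\z_i+\sum_{\widehat u_j>0}\z_j
\end{equation}
satisfy $0<\theta_i<1$. (The $\lambda$ term is printed there with the opposite sign.) We measure the conditions $N\alpha\ll1$ and $|\widehat u_j|\gg\alpha$ for $j\notin\I$ by the quantity
\[
\zeta(\alpha)=N\lambda\alpha+\sum_{j\notin\I}(\alpha/\widehat u_j)^2,
\]
which decreases to zero with $\alpha$.

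\begin{theorem}\label{thm:endgame}
Under these assumptions the following hold.
\begin{itemize}
\item[(a)] For each $T>0$ there are $\zeta_0,C>0$, depending only on $T,R,\beta,c_1$ and $(\z_i,\theta_i)_{i\in\I}$, with this property. If $\zeta(\alpha)\le\zeta_0$ and $\|\w-\widehat\w\|\le T\alpha$, then the test for $\beta\alpha$ is passed within $C(1+\log(1/\eta))$ steps from $\w$.
\item[(b)] There is a $T$, depending only on $(\z_i,\theta_i)_{i\in\I}$, such that if $\eta$ and $\alpha$ are small enough for the dataset, every $\w$ that passes the test for $\alpha$ has $\|\w-\widehat\w\|\le T\alpha$.
\end{itemize}
In particular, for small $\eta$ the number of steps for each value of $\alpha$ stays bounded as $\alpha\downarrow0$.
\end{theorem}

\begin{proof}
Define
\[
F_\alpha(\om)=\frac N\alpha\bigl[f_\alpha(\widehat\w-\alpha\om)-f_\alpha(\widehat\w)\bigr],\qquad
F(\om)=\sum_{i\in\I}\bigl[\psi(\z_i^T\om)-\psi(0)-\theta_i\z_i^T\om\bigr].
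\]
Both vanish at $\bm0$, and by \eqref{eq:kkt},
\[
\nabla(F_\alpha-F)(\om)=N\lambda\alpha\,\om+\sum_{j\notin\I}\bigl[\psi'(\widehat u_j/\alpha+\z_j^T\om)-1_{\widehat u_j>0}\bigr]\z_j .
\]
Both $\psi'(t)-1_{t>0}$ and $\psi''(t)$ are $\mathcal{O}(t^{-2})$. So on each fixed ball, $F_\alpha-F$ and its first two derivatives are $\mathcal{O}(\zeta(\alpha))$ as $\zeta(\alpha)\to0$. The basis assumption gives $\Hess F\succ0$. Together with $\psi(t)-\theta t\ge\min(\theta,1-\theta)|t|$, it also gives $F(\om)\to\infty$ as $\|\om\|\to\infty$.

(a) Guarded Newton steps are invariant under this rescaling. So we must count steps for $F_{\beta\alpha}$ from a point of $B(\bm0,T/\beta)$, with tolerance $\tau=N\eta\ge\eta$. Let $M$ be the maximum of $F+1$ on this ball, and choose a larger concentric ball $B'$ on whose boundary $F\ge M+2$. For small $\zeta_0$ we have $|F_{\beta\alpha}-F|\le1$ and $\frac12\Hess F\preceq\Hess F_{\beta\alpha}\preceq2\Hess F$ on $B'$. The convex set $\{F_{\beta\alpha}\le M\}$ contains the starting point and misses the boundary of $B'$, so it lies in $B'$. Now apply Lemma~\ref{lem:newton}(b) with $\Delta\le M+1-\min F$.

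(b) Choose $T$ so that $F\ge2$ on the sphere $\|\om\|=T$. For small $\alpha$ we have $F_\alpha\ge1$ there. By convexity, $N\|\g_\alpha(\widehat\w-\alpha\om)\|=\|\nabla F_\alpha(\om)\|\ge1/T$ whenever $\|\om\|\ge T$. By \eqref{eq:test}, no such point passes the test if $\alpha\le1$ and $\eta(\lambda+R^2)<(NT)^{-2}$.
\end{proof}

\subsection{Summary of convergence results}

Theorem~\ref{thm:open} gives the opening result of \cite[\S3.2]{EHOS}, which also assumes $\lambda>0$, and covers the band $\alpha=\Theta(1)$ as well. Theorem~\ref{thm:endgame} gives the endgame bound, independent of $\alpha$, of \cite[Lemma~3.8]{EHOS}.

Theorem~\ref{thm:mid} gives both conclusions of \cite[Lemma~3.7]{EHOS}. For fixed $\eta$ and $1\gg\alpha\gg1/N$, the count $\mathcal{O}(1+\log\log(1/\alpha))$ improves to one step with no backtracking. Each of the conditions $\eta\alpha\gg1/N$ and $\eta^2\alpha\gg1/N$ that appear in \cite{EHOS} implies $N\alpha\gg1+\log(1/\eta)$. The phrase ``with probability one'' is justified there by a Chebyshev bound, and so refers to boundedness in probability. Here the failure probability is $\mathcal{O}(e^{-cN\alpha})$.

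One limitation should be noted. The pseudo-code in \cite{EHOS} tests before it moves, so it can pass several values of $\alpha$ without taking a step, and its gradient then need not be $\mathcal{O}(\alpha)$. The argument in \cite{EHOS} does not cover such starting points. Theorem~\ref{thm:mid} covers all of them when $N\alpha\gg\log N$. When $1\ll N\alpha=\mathcal{O}(\log N)$ it covers those that satisfy \eqref{eq:warm}, and we make no claim about the others. They do not arise if a step is taken after each reduction, and the direction for that step has already been computed for the test.

\section{Conclusion}\label{sec:end}

In the midgame, reducing $\alpha$ moves the gradient by $\mathcal{O}(\alpha)$, and the Hessian is nearly constant on the ball where the next step takes place. One Newton step therefore restores the stopping criterion. The condition $N\alpha\gg1$ plays two roles: it puts many data points within the smoothing width of the margin, and it makes the influence of each point on the minimizer small compared with that width. The band $\alpha=\Theta(1/N)$ and the cost of changes in the active set are not analyzed here or in \cite{EHOS}.

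\end{document}
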